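\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ow}{\overline{w}}

\title{Random Walks on Triangles, Local Stochastic Matrices, and the Law of Their Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attach a local averaging matrix, with weights at least $\delta>0$, to each member of a family of triangles that covers $n\ge5$ nodes and is connected through shared edges. Multiply the matrices along a simple random walk on the triangles. Belabbas and Chen showed that the limit is deterministic when the triangles form a triangulated Laman graph. We prove a dichotomy for every family and every such choice of weights: either the limit is deterministic, or its law has Hausdorff dimension at least $c(\delta)(n-3)$, with $c(\delta)>0$ explicit. In the second case, once $n$ exceeds a threshold depending only on $\delta$, the consensus value has a density for almost every initial state. Outside triangulated Laman graphs, almost all weights fall in the second case. We prove similar bounds, on every connected graph with at least three nodes, for uniformly scheduled one-way gossip and for two-way gossip whose weights and determinants are at least $\delta$. No separation or arithmetic hypothesis is used.
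\end{abstract}

\section{Introduction}

A linear consensus algorithm multiplies an initial state $x\in\R^n$ by a left product $A_t\cdots A_1$ of row stochastic matrices. Under mild connectivity conditions the product converges to a matrix $\bfo w^\top$~\cite{hajnal}, and the agents agree on the {\em consensus value} $w^\top x$. When the factors are chosen at random and are not doubly stochastic, the probability vector $w$ is in general random.

Much less is known about the law of $w$ than about its existence. Its mean and variance can be computed~\cite{tj}, and the description of the distribution is listed as an open problem in~\cite{ptj}. There are exactly solvable models~\cite{cl}, and criteria for singularity in the $2\times2$ case~\cite{mnr}. The difficulty is visible with two agents. If at each step one of them, chosen by a fair coin, moves a fraction $q$ of the way toward the other, then the consensus value follows a Bernoulli convolution. This law has a density for almost every $q<1/2$~\cite{solomyak}, yet it is singular when $q<1/2$ and $1/(1-q)$ is a Pisot number~\cite{erdos}. One might therefore expect any general answer to depend on the arithmetic of the weights.

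Belabbas and Chen~\cite{bc} found a class of products whose limit is not random at all. They attach a weighted average to each triangle of a graph, and require consecutive triangles in the product to share an edge. On a triangulated Laman graph (TLG), the limit is determined by the first triangle, for all positive weights. On a graph that is not a TLG, their simulations show limits spread over a continuum.

In this paper, we show that on large graphs there is no intermediate behavior. Take any family of triangles that covers $n\ge5$ nodes and is connected through shared edges, and any weights bounded below by $\delta>0$. Order the product by a simple random walk on the triangles. Our main result, Theorem~\ref{th:main}, says that either the limit is determined by the first triangle, or its law has dimension at least $c(\delta)(n-3)$. The constant is independent of the graph and of its degrees. It is also independent of how close the weights are to the first alternative. In the second alternative, as soon as $c(\delta)(n-3)>1$, the consensus value has a density for Lebesgue almost every $x$ (Theorem~\ref{th:density}). There are no exceptional weights of Pisot type.

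Several further results follow. TLGs are the only graphs on which the first alternative holds for a set of weights of positive measure (Theorem~\ref{th:tlg}). If the weights are drawn uniformly at random, as in the simulations of~\cite{bc}, the density statement holds with probability tending to one along any growing sequence of other graphs (Corollary~\ref{cor:random}). The method also applies to random one-way gossip~\cite{fz}, and to the two-way gossip of~\cite{cbl} when its weights and determinants are bounded below (Theorem~\ref{th:gossip}). We note two limitations. The constant $c(\delta)$ is small, so the density statement for triangles concerns large networks and does not cover the six-node example of~\cite{bc}. Also, for a {\em prescribed} initial state we prove only that the consensus value is constant or has no atoms.

The proof has two steps. The first shows that the limit retains a definite amount $h$ of information about the first step of the walk, uniformly in $n$. A step to a neighboring triangle and back changes $w$ by a rank-one correction, and no law that gives zero mass to hyperplanes can be nearly invariant under two such maps that involve different nodes. The second step is the inequality $\dim\ge dh/\Lambda$, where $d$ is the ambient dimension and $\Lambda$ is the rate at which the product contracts volume (Theorem~\ref{th:ineq}). Local matrices have $\Lambda$ bounded independently of $n$, which gives the linear growth.

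The closest work on consensus is~\cite{cbl}, which decides when the limit of pairwise gossip is independent of the order, and~\cite{bbb}, which gives conditions for a finite limit set. Neither describes the law when these conditions fail. On the side of fractal geometry, Li, Pan and Zhang~\cite{lpz} recently expressed the dimension of a self-affine measure in terms of $h$ and the Lyapunov exponents, for independent choices among contractions with Zariski dense linear parts. Their formula implies our inequality in that setting, but, as they point out, their method says nothing directly about $h$. The results of~\cite{rapaport,bkk} give the dimension of projections under an exponential separation hypothesis. Our maps are driven by a Markov chain, are contracting only on average, and are not assumed to be separated, so we prove the inequality directly. The uniform lower bound on $h$ is what makes a statement about all weights possible.

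Sec.~\ref{sec:systems} introduces the model and determines its invariant subspaces. Sec.~\ref{sec:main} states the main results, which are proved in Sec.~\ref{sec:proofs}. The proof of the dimension inequality is independent of the rest and is placed in the Appendix. Sec.~\ref{sec:examples} shows by examples that several natural strengthenings are false, and Sec.~\ref{sec:outlook} lists open questions.

\paragraph{Notations and conventions}
The node set is $V=\{1,\ldots,n\}$. We write $w(z)$ for the entries of $w\in\R^n$ and $\bfe_z$ for the standard basis. The {\em mass} of $w$ is $\bfo^\top w$. Logarithms are natural.

The image of a measure $\mu$ under a map $f$ is $f\mu$. For probability measures, we set $\|\mu-\mu'\|:=\sup_S|\mu(S)-\mu'(S)|$ and write $\KL(\mu\,\|\,\mu')$ for relative entropy. Pinsker's inequality reads $\KL(\mu\,\|\,\mu')\ge2\|\mu-\mu'\|^2$. Mutual information is denoted by $\MI$.

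A probability measure $\mu$ on a Euclidean space is {\em exact dimensional} if $\log\mu(B(w,r))/\log r$ tends to the same constant, as $r\to0$, for $\mu$-almost every $w$. The constant, written $\dim\mu$, is then the Hausdorff dimension of $\mu$.

\section{Triangle Systems}\label{sec:systems}

\begin{Definition}[Triangle system]
Let $\cT=\{\Delta_i\}$ be a family of at least two $3$-element subsets of $V$, with union $V$. Its {\bf derived graph} $D$ has the $\Delta_i$ as nodes, two of them being adjacent if they have two elements in common. We call $\cT$ a {\bf triangle system} if $D$ is connected. The graph on $V$ formed by the sides of the triangles is denoted by $G$.
\end{Definition}

The faces of a connected triangulated surface form a triangle system. So do the triangles of a TLG on $n\ge4$ nodes. By~\cite[Theorem~2.1 and Proposition~2.2]{bc}, the TLGs are the graphs built from a triangle by repeatedly joining a new node to both ends of an existing edge, and they have exactly $n-2$ triangles.

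Each $\Delta_i$ carries a probability vector $a_i\in\R^n$ with support $\Delta_i$. Its three positive entries are the {\em weights} of $\Delta_i$. The {\em local stochastic matrix} $A_i$ replaces the entries of $x$ on $\Delta_i$ by $a_i^\top x$ and leaves the others unchanged. We mostly use $T_i:=A_i^\top$. It replaces the restriction of $w$ to $\Delta_i$ by $m_i(w)a_i$, where
$$m_i(w):=\sum_{z\in\Delta_i}w(z).$$
Thus $T_i$ is a mass-preserving projection onto a subspace $X_i$ of dimension $n-2$. A vector of $X_i$ is determined by its mass and its entries outside $\Delta_i$. The subspace $X_i^0\subset X_i$ of vectors of mass zero has the basis
$$\rho_{i,z}:=a_i-\bfe_z,\qquad z\notin\Delta_i.$$

To a walk $\gamma=\gamma_1\cdots\gamma_t$ in $D$ corresponds the product $P_\gamma:=A_{\gamma_t}\cdots A_{\gamma_1}$. As in~\cite{bc}, a finite walk is {\em exhaustive} if it visits all triangles, and an infinite walk is exhaustive if it visits each of them infinitely often. The argument of~\cite[Proposition~4.4]{bc} gives convergence on any triangle system.

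\begin{Lemma}\label{lem:conv}
Let $\delta$ be the smallest weight. If $\gamma$ is finite and exhaustive, then $\|P_\gamma^\top w\|_1\le(1-\delta^{n-2})\|w\|_1$ for all $w$ of mass zero. If $\gamma$ is infinite and exhaustive, there is a probability vector $w_\gamma\in X_{\gamma_1}$ such that $T_{\gamma_1}\cdots T_{\gamma_t}w\to w_\gamma$, uniformly over probability vectors $w$. In particular, the product converges to $P_\gamma=\bfo w_\gamma^\top$.
\end{Lemma}

\begin{proof}
Apply the factors successively to $\bfe_z$, where $z\in\gamma_1$, and follow the smallest entry among the nodes covered so far. It is at least $\delta$ after the first factor. It does not decrease at a step that covers no new node. It retains at least a fraction $\delta$ of its value at each of the $n-3$ other steps. Hence $P_\gamma$ has a column with all entries at least $\delta^{n-2}$, which gives the first claim. For an infinite exhaustive walk, the images of the simplex are then nested compact sets with diameters tending to zero.
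\end{proof}

\begin{Definition}[Holonomic weights]\label{def:hol}
The weights are {\bf holonomic} if there are probability vectors $\ow_i$ such that $T_i\ow_j=\ow_i$ for every ordered pair of adjacent triangles $\Delta_i,\Delta_j$.
\end{Definition}

This finite linear system is the relation singled out in the last section of~\cite{bc}. The name is borrowed from~\cite{cbl}.

\paragraph{Steps and backtracks}
Let $\Delta_i$ and $\Delta_j$ be adjacent, with $\Delta_i\setminus\Delta_j=\{u\}$ and $\Delta_j\setminus\Delta_i=\{v\}$. We call $v$ the {\em entering node} of the step from $\Delta_i$ to $\Delta_j$, and set
$$\alpha_{ij}:=a_i(u),\qquad\beta_{ij}:=a_j(v),\qquad J_{ij}(w):=(1-\beta_{ij})w(v)-\beta_{ij}(1-\alpha_{ij})m_i(w).$$
For $z\notin\Delta_i$, we read off that
\begin{equation}\label{eq:Jrho}
J_{ij}(\rho_{i,z})=\begin{cases}-(1-\alpha_{ij}\beta_{ij})&\text{if }z=v,\\-\beta_{ij}(1-\alpha_{ij})&\text{if }z\ne v.\end{cases}
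\end{equation}
Neither value is zero. We identify the vectors of mass one in $X_i$ with $\R^{n-3}$, through their entries outside $\Delta_i$. Although the matrices $T_i$ are singular, the adjacency rule makes every step invertible.

\begin{Proposition}\label{prop:step}
The map $T_i:X_j\to X_i$ is an isomorphism. On vectors of mass one it is an affine map $f_{ij}$ of $\R^{n-3}$ with determinant $\pm\beta_{ij}$. Moreover, the {\em backtrack} $B_{ij}:=T_iT_j$ satisfies
\begin{equation}\label{eq:back}
B_{ij}w=w+J_{ij}(w)\rho_{i,v}\qquad\text{for }w\in X_i.
\end{equation}
\end{Proposition}

\begin{proof}
The map $f_{ij}$ keeps the entries outside $\Delta_i\cup\Delta_j$, and replaces the coordinate $w(u)$ by
$$w(v)=\beta_{ij}\Big(1-w(u)-\sum_{z\notin\Delta_i\cup\Delta_j}w(z)\Big).$$
This proves the first two claims. For $w\in X_i$, the entry of $T_iT_jw$ at $v$ is $\beta_{ij}\big((1-\alpha_{ij})m_i(w)+w(v)\big)=w(v)-J_{ij}(w)$. So the two sides of~\eqref{eq:back} are vectors of $X_i$ with the same mass and the same entries outside $\Delta_i$.
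\end{proof}

\paragraph{Invariant subspaces}
The backtracks leave very few families of subspaces invariant.

\begin{Proposition}\label{prop:inv}
For each $i$, let $\cU_i$ be a finite set of linear subspaces of $X_i$. Suppose that $T_i$ maps $\cU_j$ bijectively onto $\cU_i$ whenever $\Delta_i$ and $\Delta_j$ are adjacent. Then each $U\in\cU_i$ satisfies one of the following:
\begin{enumerate}[(a)]
\item $U$ contains $X_i^0$.
\item All the $J_{ij}$ vanish on $U$, and every entry of every $w\in U$ has the sign (positive, negative or zero) of $m_i(w)$. In particular, $\dim U\le1$ and $U\cap X_i^0=\{0\}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\Delta_j$ be a neighbor of $\Delta_i$ with entering node $v$, and put $\lambda:=\alpha_{ij}\beta_{ij}>0$. Since $B_{ij}$ permutes $\cU_i$, some power $B_{ij}^k$, $k\ge1$, preserves $U$. By~\eqref{eq:Jrho} and~\eqref{eq:back},
$$B_{ij}^kw=w+(1+\lambda+\cdots+\lambda^{k-1})J_{ij}(w)\rho_{i,v}.$$
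Hence $J_{ij}$ vanishes on $U$ or $\rho_{i,v}\in U$, and in both cases $B_{ij}U=U$. By~\eqref{eq:Jrho}, if $U$ contains one vector $\rho_{i,v}$, then no $J_{ij}$ vanishes on it. So exactly one of the following holds: $U$ contains $\rho_{i,v}$ for every entering node $v$ at $\Delta_i$, or all the $J_{ij}$ vanish on $U$. Call $U$ {\em full} or {\em null} accordingly.

The subspace $U':=T_jU\in\cU_j$ is of the same kind as $U$. Indeed, if $U$ is null, then $T_iT_j$ is the identity on $U$. So $T_jT_i$ is the identity on $U'$, and $J_{ji}$ vanishes on $U'$. The converse follows by symmetry, because $T_iU'=U$.

Fix $z\notin\Delta_i$. We claim that $\rho_{i,z}\in U$ if $U$ is full, and that $w(z)$ has the sign of $m_i(w)$ for $w\in U$ if $U$ is null. This implies the proposition. We use induction on the distance in $D$ from $\Delta_i$ to the set of triangles containing $z$. Let $\Delta_j$ be the next triangle on a shortest path, with entering node $v$. If $z=v$, both claims follow from the definitions. Otherwise $z\notin\Delta_j$, and the induction hypothesis applies to $U'$.

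If $U$ is full, then $\rho_{j,z}\in U'$. So $U$ contains $T_i\rho_{j,z}=\rho_{i,z}-\beta_{ij}\rho_{i,v}$, and hence $\rho_{i,z}$. If $U$ is null and $w\in U$, then $w(z)=(T_jw)(z)$ has the sign of $m_j(T_jw)=(1-\alpha_{ij})m_i(w)+w(v)$. This is the sign of $m_i(w)$, since $J_{ij}(w)=0$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The law of the limit}

A simple random walk $\gamma$ in $D$ is exhaustive with probability one. We denote by $\nu_i$ the law of $w_\gamma$ when the walk starts at $\Delta_i$. For $0<\delta\le1/3$, we set
$$c(\delta):=\frac{\delta^2}{5200\log^3(1/\delta)}.$$

\begin{Theorem}\label{th:main}
Let $\cT$ be a triangle system on $n\ge5$ nodes, with all weights at least $\delta>0$.
\begin{enumerate}
\item If the weights are holonomic, then $P_\gamma=\bfo\ow_i^\top$ for every infinite exhaustive walk $\gamma$ that starts at $\Delta_i$.
\item If they are not, then each $\nu_i$ gives zero mass to every proper linear subspace of $X_i$. The $\nu_i$ are exact dimensional, of the same dimension, and
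$$\dim\nu_i\ \ge\ c(\delta)(n-3).$$
\end{enumerate}
\end{Theorem}

Since $\nu_i$ lives in an affine space of dimension $n-3$, the order of growth in $n$ is optimal. In the second case, the statement on subspaces shows that $w_\gamma^\top x$ has no atoms, unless $A_ix$ is already a multiple of $\bfo$. The dimension bound gives much more.

\begin{Theorem}\label{th:density}
Consider the second case of Theorem~\ref{th:main}, with any starting triangle.
\begin{enumerate}
\item Let $k$ be an integer with $1\le k<c(\delta)(n-3)$. For Lebesgue almost every choice of initial states $x_1,\ldots,x_k\in\R^n$, the vector of consensus values $(w_\gamma^\top x_1,\ldots,w_\gamma^\top x_k)$ has a density on $\R^k$.
\item Let $r\ge0$ be an integer with $2r+2<c(\delta)(n-3)$, and let $\epsilon>0$. There is an event of probability at least $1-\epsilon$, not depending on $x$, conditionally on which $w_\gamma^\top x$ has a density of class $C^r$ for almost every $x$.
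\end{enumerate}
\end{Theorem}

\subsection{Characterization of triangulated Laman graphs}

The next result tells which case of Theorem~\ref{th:main} is typical. Its first sentence is a restatement of~\cite[Theorem~3.1]{bc}. The proof needs only Sec.~\ref{sec:systems}, so we give it at once.

\begin{Theorem}\label{th:tlg}
Let $\cT$ be a triangle system on $n\ge5$ nodes. If $G$ is a TLG, then all positive weights are holonomic. Otherwise, the holonomic weights form a set of Lebesgue measure zero.
\end{Theorem}

\begin{proof}
Number the triangles so that each one after the first is adjacent to an earlier one. Each of these brings at most one new node, so $|\cT|\ge n-2$. If $G$ is a TLG, then $\cT$ therefore contains all of its triangles. By~\cite[Theorem~3.1]{bc}, $w_\gamma$ then depends only on $\gamma_1$, and these limits satisfy Def.~\ref{def:hol}.

If $G$ is not a TLG, some triangle brings no new node. Let $\Delta_j$ be the first one. Then $\Delta_1,\ldots,\Delta_{j-1}$ form a triangle system on a set $V'$ that contains $\Delta_j$. Choose $i<j$ with $\Delta_i$ adjacent to $\Delta_j$, and let $v\in V'$ be the entering node. Fix an infinite exhaustive walk of the subsystem that starts at $\Delta_i$. Its limit $w'$ depends only on $a_1,\ldots,a_{j-1}$.

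Suppose that the weights are holonomic. Apply Prop.~\ref{prop:inv} to the lines spanned by the vectors $\ow_l$. Since $\dim X_l^0\ge2$, case (b) holds. So the $\ow_l$ are positive and $J_{ij}(\ow_i)=0$. The restrictions of $\ow_1,\ldots,\ow_{j-1}$ to $V'$ have equal masses and satisfy the relations of Def.~\ref{def:hol} for the subsystem. By Lemma~\ref{lem:conv}, the restriction of $\ow_i$ is thus a positive multiple of $w'$. The equation $J_{ij}(\ow_i)=0$ becomes
$$\frac{a_j(v)}{1-a_j(v)}=\frac{w'(v)}{(1-\alpha_{ij})m_i(w')}.$$
So $a_j(v)$ is determined by $a_1,\ldots,a_{j-1}$, and Fubini's theorem concludes the proof.
\end{proof}

\paragraph{Random weights}
Weights drawn uniformly at random are not bounded below as the graph grows. Our proof tolerates a small proportion of small weights.

\begin{Corollary}\label{cor:random}
Let the $a_i$ be independent and uniformly distributed on their simplices. For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For every triangle system on $n\ge5$ nodes whose graph is not a TLG, we have $\dim\nu_i\ge c_\epsilon(n-3)$ with probability at least $1-\epsilon$. On this event, if $c_\epsilon(n-3)>1$, the consensus value has a density for almost every $x$.
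\end{Corollary}

\subsection{Pairwise gossip}

Let $G$ now be any connected simple graph on $n\ge3$ nodes. We consider two processes, each with independent steps.
\begin{description}
\item[Two-way gossip:] An edge $\{u,v\}$ is chosen uniformly. Node $u$ moves a fraction $a_{uv}$ of the way toward $x(v)$, and simultaneously $v$ moves a fraction $a_{vu}$ of the way toward $x(u)$. The matrices are {\em holonomic} if they have a common invariant probability vector~\cite[Proposition~8]{cbl}. That vector is then the limit.
\item[One-way gossip:] An ordered pair $(u,v)$ of neighbors is chosen uniformly, and $x(u)$ is replaced by $(1-q)x(u)+qx(v)$, where $0<q<1$ is fixed.
\end{description}

\begin{Theorem}\label{th:gossip}
In each of the following cases, the law $\nu$ of the limit vector is exact dimensional and satisfies the stated bound.
\begin{enumerate}
\item For two-way gossip with non-holonomic matrices, such that $a_{uv}$, $a_{vu}$ and $1-a_{uv}-a_{vu}$ are at least $\delta>0$ on every edge, $\dim\nu\ge c(\delta)(n-1)$.
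\item For one-way gossip,
$$\dim\nu\ \ge\ \frac{(n-1)\,h_q}{\log\frac1{1-q}},\qquad\text{where }h_q:=\begin{cases}q^2/2&\text{if }q<1/2,\\\log2&\text{if }q\ge1/2.\end{cases}$$
\end{enumerate}
The conclusions of Theorem~\ref{th:density} hold with these bounds in place of $c(\delta)(n-3)$.
\end{Theorem}

For example, one-way gossip with $q=0.9$ has an absolutely continuous consensus value, for almost every $x$, on every connected graph with at least five nodes.

\subsection{A dimension inequality}\label{ssec:ineq}

The bounds above rest on an inequality for general adjacency rules. Consider a finite, strongly connected directed graph, with loops and parallel arcs allowed. Each arc $e$, from $e^-$ to $e^+$, carries a transition probability $p_e>0$ and an invertible affine map $f_e(z)=M_ez+b_e$ of $\R^d$. Let $e_1e_2\cdots$ be the resulting random walk and $\pi$ its stationary distribution on the nodes. We assume the following.
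\begin{description}
\item[Contraction:] Almost surely, $\lim_t\frac1t\log\|M_{e_1}\cdots M_{e_t}\|<0$. Moreover, the random vector $W:=\lim_tf_{e_1}\circ\cdots\circ f_{e_t}(0)$ is bounded.
\item[Irreducibility:] If linear subspaces $U_i$ satisfy $M_eU_{e^+}=U_{e^-}$ for all arcs, then they are all $\{0\}$ or all $\R^d$.
\end{description}
Let $\nu_i$ be the law of $W$ and $h_i:=\MI(e_1;W)$, both for the walk started at $i$. Define the {\em Furstenberg entropy} and the {\em volume contraction rate} by
$$h:=\sum_i\pi_ih_i=\sum_e\pi_{e^-}p_e\KL(f_e\nu_{e^+}\,\|\,\nu_{e^-}),\qquad\Lambda:=-\sum_e\pi_{e^-}p_e\log|\det M_e|.$$
The contraction assumption implies that $\Lambda>0$.

\begin{Theorem}\label{th:ineq}
Under these two assumptions, the $\nu_i$ are exact dimensional, of the same dimension, and $\dim\nu_i\ge dh/\Lambda$.
\end{Theorem}

The proof is in the Appendix.

\section{Proof of Main Results}\label{sec:proofs}

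Conditioning on the second triangle of the walk gives
\begin{equation}\label{eq:stat}
\nu_i=\frac1{\deg\Delta_i}\sum_{j\sim i}T_i\nu_j,
\end{equation}
where $j\sim i$ denotes adjacency in $D$. The stationary walk uses all ordered pairs of adjacent triangles equally often. So, for the maps $f_{ij}$ of Prop.~\ref{prop:step}, and with $E_D$ the edge set of $D$,
\begin{equation}\label{eq:hL}
h=\frac1{2|E_D|}\sum_i\sum_{j\sim i}\KL(T_i\nu_j\,\|\,\nu_i),\qquad\Lambda=\frac1{2|E_D|}\sum_i\sum_{j\sim i}\log\frac1{\beta_{ij}}.
\end{equation}

\subsection{Subspaces have measure zero}

We use Furstenberg's argument on subspaces of maximal measure~\cite{furstenberg}.

\begin{Proposition}\label{prop:proper}
If the weights are not holonomic, then $\nu_i(U)=0$ for every $i$ and every proper linear subspace $U$ of $X_i$.
\end{Proposition}

\begin{proof}
Let $r$ be the least dimension of a subspace of some $X_i$ with positive $\nu_i$-measure, and suppose that $r<n-2$. Two distinct subspaces of dimension $r$ meet in a null set. Hence the supremum of $\nu_i(U)$, over all $i$ and all $U\subset X_i$ of dimension $r$, is attained, and only finitely many times. Let $\cU_i$ be the set of subspaces of $X_i$ that attain it.

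Let $U\in\cU_i$. By~\eqref{eq:stat}, $\nu_i(U)$ is the average of the measures of its preimages under the isomorphisms $T_i:X_j\to X_i$. So each preimage belongs to $\cU_j$. Since $D$ is connected and undirected, the sets $\cU_i$ all have the same positive cardinality, and Prop.~\ref{prop:inv} applies to them.

A subspace $U\in\cU_i$ is proper and contains a probability vector, so it cannot contain $X_i^0$. It is therefore a line. Let $S_i$ be the finite set of probability vectors that span these lines. Then $T_i$ maps $S_j$ bijectively onto $S_i$ for $j\sim i$. If $\gamma$ is a closed exhaustive walk from $\Delta_i$, then $P_\gamma^\top$ permutes $S_i$, and it strictly contracts distances by Lemma~\ref{lem:conv}. So each $S_i$ is a single point, and the weights are holonomic.
\end{proof}

\subsection{A uniform lower bound on the entropy}

For $0<\delta\le1/3$, put
$$\theta:=\frac{\delta}{10\log(1/\delta)}.$$
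The next lemma says that two maps of the form~\eqref{eq:back} cannot both nearly preserve a measure. That the absence of nearly invariant measures forces positive entropy is a classical idea; see~\cite{furstenberg,nevo}. What we need is a constant that involves only the two maps.

\begin{Lemma}\label{lem:two}
Let $Bw=w+J(w)\rho$ and $B'w=w+J'(w)\rho'$, where $J$ and $J'$ are linear functionals on a finite-dimensional space. Suppose that $\lambda:=1+J(\rho)$ and $\lambda':=1+J'(\rho')$ lie in $(0,1-2\delta]$, and that
$$\tau:=\frac{J(\rho')J'(\rho)}{J(\rho)J'(\rho')}\in[2\delta^4,1-2\delta^4].$$
If $\mu$ is a probability measure under which $J$ and $J'$ are almost surely nonzero, then $\|B\mu-\mu\|+\|B'\mu-\mu\|\ge2\theta$.
\end{Lemma}

\begin{proof}
Let $\kappa:=J'(\rho)/J(\rho)$ and $\kappa':=J(\rho')/J'(\rho')$, so that $\tau=\kappa\kappa'$. Set $\xi:=\kappa J/J'$ and
$$g:=\frac1\xi-1=\frac{J'-\kappa J}{\kappa J},\qquad g':=\xi-\tau=\frac{\kappa(J-\kappa'J')}{J'}.$$
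The functional $J'-\kappa J$ vanishes at $\rho$, so it is invariant under $B$, while $J\circ B=\lambda J$. Hence $g\circ B=g/\lambda$. Likewise, $g'\circ B'=g'/\lambda'$.

Let $\eta:=\delta^4$. Almost surely, $|g|$ or $|g'|$ lies in $[\eta,1/\eta]$. This is clear if $\eta\le|\xi-\tau|\le2$. If $|\xi-\tau|<\eta$, then $\eta<\xi<1-\eta$, so $\eta\le g\le1/\eta$. If $|\xi-\tau|>2$, then $\xi>2$ or $\xi<-1$, so $1/2\le|g|\le2$.

For every $b>0$,
$$\mu\{b\le|g|<b/\lambda\}=(B\mu)\{|g|\ge b/\lambda\}-\mu\{|g|\ge b/\lambda\}\le\|B\mu-\mu\|.$$
Since $\log(1/\lambda)\ge2\delta$, the interval $[\eta,1/\eta]$ is covered by at most
$$1+\frac{8\log(1/\delta)}{2\delta}\le\frac{5\log(1/\delta)}{\delta}=\frac1{2\theta}$$
intervals of the form $[b,b/\lambda)$. Thus $\mu\{\eta\le|g|\le1/\eta\}\le\|B\mu-\mu\|/(2\theta)$. The same holds for $g'$ and $B'$, and the two probabilities add up to at least one.
\end{proof}

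\begin{Proposition}\label{prop:entropy}
Let $n\ge5$ and $0<\delta\le1/3$, and suppose that the weights are not holonomic. Call an edge of $D$ {\em exceptional} if one of its two triangles has a weight less than $\delta$. If at most $|E_D|/26$ edges are exceptional, then $h\ge\theta^2/52$.
\end{Proposition}

\begin{proof}
Let $\epsilon_{ij}:=\|T_i\nu_j-\nu_i\|$. Taking images does not increase the distance between measures, so
\begin{equation}\label{eq:tv}
\|B_{ij}\nu_i-\nu_i\|\le\|T_iT_j\nu_i-T_i\nu_j\|+\|T_i\nu_j-\nu_i\|\le\epsilon_{ji}+\epsilon_{ij}.
\end{equation}
Call the edge $(\Delta_i,\Delta_j)$ {\em strong} if $\epsilon_{ij}+\epsilon_{ji}\ge\theta$, and {\em weak} if it is neither strong nor exceptional.

We first show that two weak edges $(\Delta_i,\Delta_j)$ and $(\Delta_i,\Delta_k)$ have the same entering node from $\Delta_i$. Suppose not, and apply Lemma~\ref{lem:two} to $B_{ij}$, $B_{ik}$ and $\nu_i$. The weights of the three triangles lie in $[\delta,1-2\delta]$. By~\eqref{eq:Jrho}, $\lambda=\alpha_{ij}\beta_{ij}$, $\lambda'=\alpha_{ik}\beta_{ik}$, and
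$$\tau=\frac{\beta_{ij}(1-\alpha_{ij})}{1-\alpha_{ij}\beta_{ij}}\cdot\frac{\beta_{ik}(1-\alpha_{ik})}{1-\alpha_{ik}\beta_{ik}}.$$
Each factor lies between $\beta(1-\alpha)\ge2\delta^2$ and $\beta\le1-2\delta$, with the corresponding $\alpha$ and $\beta$. The functionals $J_{ij}$ and $J_{ik}$ are almost surely nonzero by Prop.~\ref{prop:proper}. So the lemma applies, and by~\eqref{eq:tv} one of the two edges is strong, a contradiction.

Consequently, the four-element set $\Delta_i\cup\Delta_j$ is the same for all edges in one connected component of the graph formed by the weak edges. Such a component has at most four triangles and six edges. Since $n\ge5$, it does not contain all the triangles, so some edge of $D$ leaves it. That edge is not weak, and it touches at most two components. Hence there are at most twelve weak edges for each edge that is not weak. At least $|E_D|/13$ edges are therefore not weak, and at least $|E_D|/26$ are strong.

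By Pinsker's inequality, a strong edge contributes at least $2(\epsilon_{ij}^2+\epsilon_{ji}^2)\ge\theta^2$ to the first sum in~\eqref{eq:hL}. This gives $h\ge\theta^2/52$.
\end{proof}

\subsection{From dimension to densities}

The following is a standard form of the Marstrand--Mattila projection theorem. We include Kaufman's Fourier-analytic argument; see~\cite{mattila}.

\begin{Lemma}\label{lem:proj}
Let $w$ be a random probability vector whose law $\nu$ is exact dimensional. Then both conclusions of Theorem~\ref{th:density} hold for $w$, with $\dim\nu$ in place of $c(\delta)(n-3)$.
\end{Lemma}

\begin{proof}
Let $k\le s<s'<\dim\nu$. The sets
$$K_m:=\{w:\nu(B(w,t))\le mt^{s'}\text{ for all }t>0\}$$
increase to a set of full measure. The restriction $\mu$ of $\nu$ to $K_m$ satisfies $\iint|w-w'|^{-s}\,d\mu\,d\mu<\infty$. Let $Y$ be an $n\times k$ matrix of independent standard Gaussian entries. Then
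\begin{align*}
\E\int_{\R^k}|\zeta|^{s-k}|\widehat\mu(Y\zeta)|^2\,d\zeta
&=\iint\!\int_{\R^k}|\zeta|^{s-k}e^{-|\zeta|^2|w-w'|^2/2}\,d\zeta\,d\mu\,d\mu\\
&=C_{k,s}\iint|w-w'|^{-s}\,d\mu\,d\mu<\infty.
\end{align*}
The function $\zeta\mapsto\widehat\mu(Y\zeta)$ is the Fourier transform of $Y^\top\mu$. Taking $s=k$, we see that for almost every $Y$ and every $m$, this measure has a square-integrable density. Letting $m\to\infty$ proves the first conclusion.

For the second, take $k=1$ and $s>2r+2$, and choose $m$ with $\nu(K_m)\ge1-\epsilon$. By the Cauchy--Schwarz inequality, $|\zeta|^r\widehat\mu(\zeta x)$ is integrable for almost every $x$. So the density is of class $C^r$.
\end{proof}

\subsection{Proofs of Main Theorems}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:density}]
If the weights are holonomic, then $\ow_{\gamma_1}=T_{\gamma_1}\cdots T_{\gamma_t}\ow_{\gamma_{t+1}}$ for all $t$. So $w_\gamma=\ow_{\gamma_1}$ by Lemma~\ref{lem:conv}.

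Suppose that they are not. The statement on subspaces is Prop.~\ref{prop:proper}. We apply Theorem~\ref{th:ineq} to the maps $f_{ij}$, with $d=n-3$. The origin of our coordinates on $X_j$ is the probability vector $a_j$, so $W$ represents $w_\gamma$ and is bounded. The linear parts are the maps $T_i:X_j^0\to X_i^0$, and they do not increase the $1$-norm. Disjoint exhaustive stretches occur in the random walk with positive frequency, so Lemma~\ref{lem:conv} gives the contraction assumption. Irreducibility follows from Prop.~\ref{prop:inv}, with each $\cU_i$ consisting of one subspace of $X_i^0$. Therefore
\begin{equation}\label{eq:final}
\dim\nu_i\ge(n-3)h/\Lambda.
\end{equation}
No edge is exceptional, so $h\ge\theta^2/52$ by Prop.~\ref{prop:entropy}. By~\eqref{eq:hL}, $\Lambda\le\log(1/\delta)$. This proves Theorem~\ref{th:main}, and Lemma~\ref{lem:proj} then gives Theorem~\ref{th:density}.
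\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
By Theorem~\ref{th:tlg}, the weights are almost surely not holonomic. Choose $\delta\le1/3$ so that a given triangle has a weight less than $\delta$ with probability at most $\epsilon/104$. The expected proportion of exceptional edges is then at most $\epsilon/52$. Each weight has density $2(1-a)$ on $(0,1)$, so $\E\Lambda=3/2$. By Markov's inequality, with probability at least $1-\epsilon$, the proportion is at most $1/26$ and $\Lambda\le3/\epsilon$. Prop.~\ref{prop:entropy} and~\eqref{eq:final} give the bound, with $c_\epsilon=\epsilon\theta^2/156$. The last claim follows from Lemma~\ref{lem:proj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gossip}]
We use Theorem~\ref{th:ineq} with one node and one loop for each possible update. The maps are the transposed matrices acting on vectors of mass one, with the first $d=n-1$ entries as coordinates. Updating along a spanning tree, outward from its root, gives a product with a positive column. As above, this yields convergence and the contraction assumption. By Lemma~\ref{lem:proj}, it remains to check irreducibility and to bound $h$ and $\Lambda$.

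{\it Two-way gossip.} The transposed matrix of the edge $e=\{u,v\}$ is
$$T_ew=w+J_e(w)\rho_e,\qquad J_e(w)=a_{uv}w(u)-a_{vu}w(v),\qquad\rho_e=\bfe_v-\bfe_u.$$
Its determinant is $\lambda_e=1+J_e(\rho_e)=1-a_{uv}-a_{vu}\in[\delta,1-2\delta]$. Thus $\delta\le1/3$ and $\Lambda\le\log(1/\delta)$.

Let $U$ belong to a finite set of subspaces of $\R^n$ that is permuted by every $T_e$. As in Prop.~\ref{prop:inv}, for each $e$ either $J_e$ vanishes on $U$ or $\rho_e\in U$. We have $J_{e'}(\rho_e)\ne0$ whenever $e$ and $e'$ share a node. Since $G$ is connected, either $U$ contains every $\rho_e$, and hence all vectors of mass zero, or all the $J_e$ vanish on $U$. In the latter case, a nonzero vector of $U$ would have entries of one strict sign, and would be a multiple of a common invariant probability vector. So $U=\{0\}$ in that case.

This proves irreducibility. It also shows that $\nu$ gives zero mass to proper subspaces. Otherwise, as in Prop.~\ref{prop:proper}, those of least dimension and then of greatest measure would form a finite set permuted by the $T_e$. Each would contain a probability vector, hence all vectors of mass zero, hence all of $\R^n$.

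For distinct edges $e=\{u,v\}$ and $e'=\{u,v'\}$, Lemma~\ref{lem:two} applies to $T_e$, $T_{e'}$ and $\nu$, because
$$\tau=\frac{a_{uv}}{a_{uv}+a_{vu}}\cdot\frac{a_{uv'}}{a_{uv'}+a_{v'u}}\in[\delta^2,1-\delta].$$
So the edges with $\|T_e\nu-\nu\|<\theta$ form a matching. Each of them meets an edge outside the matching, and such an edge meets at most two of them. At least a third of the edges thus lie outside the matching. Pinsker's inequality gives $h\ge2\theta^2/3\ge\theta^2/52$, and the bound follows.

{\it One-way gossip.} Here $T_{uv}w=w+qw(u)(\bfe_v-\bfe_u)$, and $\Lambda=\log\frac1{1-q}$. If an invariant subspace contains a vector with $w(u)\ne0$, then it contains $\bfe_v-\bfe_u$ for every neighbor $v$ of $u$. That vector has a nonzero entry at $v$, so the argument propagates through $G$. This proves irreducibility.

An update creates no zero entry in a probability vector. If the vector has a zero entry, a random update removes one with positive probability. Since a random update preserves the law $\nu$, the limit vector is almost surely positive.

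Condition on the first update using the edge $\{u,v\}$. The two orientations are equally likely. Under them, the ratio $w(u)/(w(u)+w(v))$ of the limit vector is distributed as $(1-q)Z$ and as $(1-q)Z+q$, for the same random variable $Z$ with values in $(0,1)$. By the chain rule and data processing, $h$ is at least the average, over edges, of the mutual information between the orientation and this ratio. If $q\ge1/2$, the ratio determines the orientation, so $h\ge\log2$. In general, the two laws are carried by $[0,1]$ and their means differ by $q$. Each is therefore at distance at least $q/2$ from their average, and Pinsker's inequality gives $h\ge q^2/2$.
\end{proof}

\section{Examples}\label{sec:examples}

We give three examples that mark the limits of the results.

\paragraph{Example 1: On the law of the whole vector.}
Theorem~\ref{th:density} fails in general for $k=n-3$. Suppose that every edge of $G$ lies in at most two triangles of $\cT$, as in a triangulated surface or the first experiment of~\cite{bc}. We claim that for all non-holonomic weights, $\nu_i$ is singular with respect to Lebesgue measure on $\R^{n-3}$.

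The steps into a given triangle $\Delta_j$ have distinct entering nodes, so $\sum_{i\sim j}\beta_{ij}\le1$. By the inequality of arithmetic and geometric means,
$$\Lambda\ \ge\ H:=\sum_j\pi_j\log\deg\Delta_j.$$
Equality would force every weight to be $1/3$, and those weights are holonomic. So $\Lambda>H$. Fix $0<\epsilon<(\Lambda-H)/2$. By the ergodic theorem, with probability tending to one, the first $t$ steps form a walk of probability at least $e^{-(H+\epsilon)t}$ whose affine map multiplies volume by at most $e^{-(\Lambda-\epsilon)t}$. The images of the simplex under the maps of all such walks have total volume $O(e^{-(\Lambda-H-2\epsilon)t})$, while the $\nu_i$-measure of their union tends to one. This proves the claim.

\paragraph{Example 2: On the dependence on $\delta$.}
The threshold on $n$ cannot be independent of the weights. Take any triangle system on $n\ge5$ nodes whose graph is not a TLG. Number the nodes so that each one after the first has an earlier neighbor. Consider the degenerate weights that put all the weight of each triangle on its earliest node. If the first $k<n$ entries of $x$ are equal, they remain so, and after an exhaustive walk the first $k+1$ are equal. So some finite walk $\omega$ has $P_\omega=\bfo\bfe_1^\top$.

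Given $\epsilon\in(0,1)$, Theorem~\ref{th:tlg} provides positive non-holonomic weights so close to these that $P_\omega^\top$ has $1$-norm at most $\epsilon$ on vectors of mass zero. There is $\phi>0$, independent of the weights, such that almost surely the first $t$ triangles of the random walk contain at least $\phi t$ disjoint copies of $\omega$ for all large $t$. For all large $t$, the vector $w_\gamma$ then lies in a fixed union of at most $|\cT|^t$ sets of diameter at most $2\epsilon^{\phi t}$. So $\nu_i$ is carried by a set of Hausdorff dimension at most $\log|\cT|/(\phi\log(1/\epsilon))$. For small $\epsilon$ this is less than one, and the consensus value is singular for every $x$.

\paragraph{Example 3: On invertibility.}
The bound on the determinants in Theorem~\ref{th:gossip} cannot be dropped. Put $a_{uv}=a_{vu}=1/2$ on the edges of a hypercube of dimension at least two, and add one edge with $a_{uv}\ne a_{vu}$. These matrices are not holonomic. Averaging along the coordinate directions, one after the other, gives the product $\frac1n\bfo\bfo^\top$. That string of updates occurs almost surely, so $\nu$ is purely atomic, however large the cube is.

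\section{Summary and outlook}\label{sec:outlook}

For products ordered by a simple random walk on triangles, with weights bounded below, the law of the limit is a point mass or has dimension proportional to the number of nodes. On large graphs, the second alternative gives the consensus value a density for almost every initial state. Triangulated Laman graphs are exactly the graphs on which that alternative never occurs.

Three questions remain. The first is whether, on large graphs, the density exists for every $x$ such that $A_ix$ is not a multiple of $\bfo$. This would cover the individual entries of $w_\gamma$. The second is the true size of the threshold on $n$; we have not tried to optimize $c(\delta)$. The third concerns triangles drawn independently, without the adjacency rule. Prop.~\ref{prop:step} then has no analogue, and Example~3 shows that singular factors can produce a different behavior.

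\appendix
\section{Proof of Theorem~\ref{th:ineq}}

We use two published results. The first is Feng's theorem~\cite[Theorem~1.2]{feng}. It says that if a stationary ergodic sequence of maps, drawn from a finite family of affine maps of $\R^d$, has a negative top Lyapunov exponent, then the law of $\lim_tf_{e_1}\circ\cdots\circ f_{e_t}(0)$ is exact dimensional. Thus $\sum_i\pi_i\nu_i$ is exact dimensional, of some dimension $\vartheta$. Each $\nu_i$ is absolutely continuous with respect to this mixture. By the differentiation theorem for measures, it is exact dimensional of dimension $\vartheta$ as well.

The second is that a compactly supported, exact dimensional measure has entropy dimension equal to its dimension~\cite{young}. That is, if $W_i$ has law $\nu_i$, then
\begin{equation}\label{eq:young}
H(\lfloor e^tW_i\rfloor)/t\to\vartheta\qquad\text{as }t\to\infty,
\end{equation}
where $H$ now denotes Shannon entropy and integer parts are taken entrywise.

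We must show that $h\le\vartheta\Lambda/d$. We measure the information in $W_i$ at a resolution that may differ between directions, and show that, on average over scales, this information is bounded below in terms of the volume of the resolution cell.

\paragraph{Information at a given resolution.}
As in~\cite{wv}, we observe $W_i$ in Gaussian noise. Let $N$ be an independent standard Gaussian vector. For a positive semidefinite matrix $Q$, put
$$F_i(Q):=\MI(W_i;Y_Q),\qquad Y_Q:=Q^{1/2}W_i+N.$$
For any matrix $L$ with $L^\top L=Q$, the observation $Y=LW_i+N$ is equivalent to $Y_Q$, because $L^\top Y$ is a sufficient statistic whose conditional law depends only on $Q$. In particular, a pair $(Y_Q,Y_R)$ with independent noises is equivalent to $Y_{Q+R}$. Inequalities between matrices refer to the semidefinite order.

\begin{Lemma}\label{lem:F}
Let $0<Q\le Q'$ and $R\ge0$. Then:
\begin{enumerate}[(i)]
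\item $0\le F_i(Q'+R)-F_i(Q')\le F_i(Q+R)-F_i(Q)$.
\item $F_i(e^{2s}Q)\le F_i(Q)+sd$ for $s\ge0$.
\item $F_i(e^{2t}Q)/t\to\vartheta$ as $t\to\infty$.
\item The difference $F_i(e^{2t}Q)-\sum_{e^-=i}p_eF_{e^+}(e^{2t}M_e^\top QM_e)$ lies in $[0,h_i]$ and tends to $h_i$ as $t\to\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The increment $F_i(Q+R)-F_i(Q)=\MI(W_i;Y_R\mid Y_Q)$ is nonnegative. It equals the differential entropy of $Y_R$ given $Y_Q$, minus that of $N$. Conditioning also on $Y_{Q'-Q}$ can only decrease it.

(ii) Up to a constant, $F_i(Q)-\frac12\log\det Q$ is the differential entropy of $W_i+Q^{-1/2}N$. This does not increase when the noise is reduced.

(iii) By (i) and (ii), we may take $Q=I$. Let $Z:=e^tW_i$. Then
$$H(\lfloor Z\rfloor)-H(\lfloor Z\rfloor-\lfloor Z+N\rfloor)\le\MI(Z;Z+N)\le H(\lfloor Z\rfloor)+\MI(Z;Z+N\mid\lfloor Z\rfloor).$$
The first error term is the entropy of an integer vector with bounded second moment. The second is at most $\frac d2\log2$, since given $\lfloor Z\rfloor$ the input lies in a unit cube. Now use~\eqref{eq:young}.

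(iv) Given $e_1=e$, the vector $W_i$ is distributed as $M_eW_{e^+}+b_e$. By the chain rule, the difference equals $\MI(e_1;W_i+e^{-t}Q^{-1/2}N)$. This is at most $h_i$ by data processing. It tends to $h_i$ because mutual information is lower semicontinuous under weak convergence.
\end{proof}

\paragraph{Averaging over scales.}
By (i) and (ii),
\begin{equation}\label{eq:lip}
e^{-2s}Q\le Q'\le e^{2s}Q\quad\Longrightarrow\quad|F_i(Q')-F_i(Q)|\le sd.
\end{equation}
Together with (iv), this shows that $F_i(e^{2t}I)-\sum_{e^-=i}p_eF_{e^+}(e^{2t}I)$ is bounded in $t$. The only harmonic functions of a finite irreducible chain are the constants. Hence the differences $F_i(e^{2t}I)-F_1(e^{2t}I)$ are bounded in $t$, where $1$ is a fixed node. By~\eqref{eq:lip}, the functions
$$Q\mapsto\frac1T\int_0^T\big(F_i(e^{2t}Q)-F_1(e^{2t}I)\big)\,dt$$
are locally uniformly bounded and equicontinuous on the positive definite matrices. Along some sequence $T\to\infty$, they converge for all $i$ to continuous functions $\Phi_i$. These inherit property (i), and they satisfy
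\begin{align}
\Phi_i(e^{2s}Q)&=\Phi_i(Q)+\vartheta s,\label{eq:scale}\\
\Phi_i(Q)&=h_i+\sum_{e^-=i}p_e\Phi_{e^+}(M_e^\top QM_e).\label{eq:harm}
\end{align}
Equation~\eqref{eq:harm} follows from (iv). For~\eqref{eq:scale}, replacing $Q$ by $e^{2s}Q$ changes the average by $\frac1T\big(\int_T^{T+s}-\int_0^s\big)F_i(e^{2t}Q)\,dt$, which tends to $\vartheta s$ by (iii).

\paragraph{Information along a subspace.}
Let $\Pi_U$ be the orthogonal projection onto a subspace $U$ of $\R^d$. For $s\ge0$, set
$$\Gamma_i(U,s):=\Phi_i\big(I+(e^{2s}-1)\Pi_U\big)-\Phi_i(I).$$
By (i) and~\eqref{eq:scale}, $\Gamma_i(U,s)$ is nondecreasing in $s$ and lies in $[0,\vartheta s]$. The same two properties show that if $0<Q\le e^{2b}I$, then
\begin{equation}\label{eq:incr}
\Phi_i\big(Q+e^{2b}(e^{2s}-1)\Pi_U\big)-\Phi_i(Q)\ge\Gamma_i(U,s).
\end{equation}
Taking $b\ge0$ and $Q=I+(e^{2b}-1)\Pi_U$ gives $\Gamma_i(U,b+s)\ge\Gamma_i(U,b)+\Gamma_i(U,s)$. By this superadditivity, the limit
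$$\sigma_i(U):=\lim_{s\to\infty}\frac{\Gamma_i(U,s)}s=\sup_{s>0}\frac{\Gamma_i(U,s)}s$$
exists. As a supremum of continuous functions, $\sigma_i$ is lower semicontinuous on each Grassmannian. The next proof follows the construction of the Harder--Narasimhan filtration~\cite{hn}.

\begin{Lemma}\label{lem:slope}
For every $i$ and every subspace $U$, $\sigma_i(U)\ge\frac\vartheta d\dim U$.
\end{Lemma}

\begin{proof}
Let $Q>0$, and let $R\ge0$ have range $U$. The matrices $Q+e^{2s}R$ and $I+(e^{2s}-1)\Pi_U$ are comparable up to factors independent of $s\ge0$. So $\Phi_i(Q+e^{2s}R)/s\to\sigma_i(U)$. Applying~\eqref{eq:harm} to $I+e^{2s}\Pi_U$ now yields
\begin{equation}\label{eq:sharm}
\sigma_i(U)=\sum_{e^-=i}p_e\sigma_{e^+}(M_e^\top U).
\end{equation}
Applying (i) with $Q=I+e^{2s}\Pi_{U\cap U'}$, $Q'=Q+e^{2s}\Pi_{U'}$ and $R=e^{2s}\Pi_U$ yields
\begin{equation}\label{eq:submod}
\sigma_i(U+U')+\sigma_i(U\cap U')\le\sigma_i(U)+\sigma_i(U').
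\end{equation}

Let $\sigma_*$ be the minimum of $\sigma_i(U)/\dim U$ over all $i$ and all $U\ne\{0\}$. It is attained, by semicontinuity and compactness. Call $U$ {\em tight} at $i$ if $\sigma_i(U)=\sigma_*\dim U$; the zero subspace is tight. By~\eqref{eq:submod}, a sum of tight subspaces is tight. So there is a largest tight subspace $U_i$ at each $i$, and at least one $U_i$ is nonzero.

By~\eqref{eq:sharm}, $M_e^\top U_{e^-}$ is tight at $e^+$, so it lies in $U_{e^+}$. By strong connectivity, all the $U_i$ have the same positive dimension, and $M_e^\top U_{e^-}=U_{e^+}$. Taking orthogonal complements gives $M_eU_{e^+}^\perp=U_{e^-}^\perp$. Irreducibility forces $U_i=\R^d$. Since $\sigma_i(\R^d)=\vartheta$ by~\eqref{eq:scale}, we obtain $\sigma_*=\vartheta/d$.
\end{proof}

\begin{Lemma}\label{lem:vol}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for every $i$ and every $Q>0$ with eigenvalues $e^{2s_1}\ge\cdots\ge e^{2s_d}$,
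$$\Phi_i(Q)\ge\frac\vartheta d(s_1+\cdots+s_d)-\epsilon(s_1-s_d)-C_\epsilon.$$
\end{Lemma}

\begin{proof}
Let $\dim U=k$. By Lemma~\ref{lem:slope}, there is $b>0$ with $\Gamma_i(U,b)>(k\vartheta/d-\epsilon)b$. By continuity, the same holds for all $U'$ near $U$. For such $U'$ and all $s\ge0$, superadditivity gives
$$\Gamma_i(U',s)\ge\lfloor s/b\rfloor\Gamma_i(U',b)\ge(k\vartheta/d-\epsilon)s-\vartheta b.$$
By compactness of the Grassmannians, there is a constant $C$ such that
\begin{equation}\label{eq:unif}
\Gamma_i(U,s)\ge\Big(\frac\vartheta d\dim U-\epsilon\Big)s-C\qquad\text{for all }i,\ U\text{ and }s\ge0.
\end{equation}

Choose an orthonormal eigenbasis of $Q$, ordered as in the statement, and let $E_k$ be the span of its first $k$ vectors. Let $Q_k$ be obtained from $Q$ by lowering its first $k$ eigenvalues to $e^{2s_k}$. Then $Q_1=Q$ and $Q_d=e^{2s_d}I$. For $k<d$,
$$Q_k=Q_{k+1}+(e^{2s_k}-e^{2s_{k+1}})\Pi_{E_k},\qquad Q_{k+1}\le e^{2s_{k+1}}I.$$
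By~\eqref{eq:incr} and~\eqref{eq:unif},
$$\Phi_i(Q_k)-\Phi_i(Q_{k+1})\ge(k\vartheta/d-\epsilon)(s_k-s_{k+1})-C.$$
Sum over $k<d$ and add $\Phi_i(Q_d)=\Phi_i(I)+\vartheta s_d$. The lemma follows, because $\sum_{k<d}k(s_k-s_{k+1})+d\,s_d=s_1+\cdots+s_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ineq}]
Start the walk from $\pi$ and let $L_t:=M_{e_1}\cdots M_{e_t}$. Iterating~\eqref{eq:harm} gives
$$\sum_i\pi_i\Phi_i(I)=th+\E\,\Phi_{e_t^+}(L_t^\top L_t).$$
For $Q=L_t^\top L_t$, the sum $s_1+\cdots+s_d=\log|\det L_t|$ has expectation $-t\Lambda$. Also $s_1-s_d\le Kt$, where $K:=\max_e\log(\|M_e\|\,\|M_e^{-1}\|)$ in the Euclidean operator norm. Lemma~\ref{lem:vol} therefore yields
$$\sum_i\pi_i\Phi_i(I)\ge t\Big(h-\frac{\vartheta\Lambda}d-\epsilon K\Big)-C_\epsilon.$$
The left side does not depend on $t$. Letting $t\to\infty$ and then $\epsilon\to0$, we conclude that $h\le\vartheta\Lambda/d$.
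\end{proof}

\end{document}
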